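# Function Values Do Not Improve the Worst-Case Local Convergence of Deterministic First-Order Methods When the Hessian Is Lipschitz Continuous

Claude

*Autonomous unpublished manuscript*

### Abstract — Zusammenfassung

Conic and modified secant methods interpolate function values as well as gradients, with the aim of converging faster than quasi-Newton methods. We prove that near a minimizer with a positive definite, Lipschitz or Hölder continuous Hessian, function values give no deterministic method a better worst-case order. Given bounds on the eigenvalues of the Hessian, a simulation algorithm answers each request for a value and a gradient with at most one gradient evaluation. All its answers are exact for a second function with the same minimizer and the same Hessian there. The Lipschitz or Hölder constant grows by a factor that depends only on the dimension (exponentially) and on the eigenvalue bounds. Hence every local convergence theorem whose radius depends only on these constants passes to a method that never evaluates the function. The smoothness assumption is sharp: for functions with Hölder continuous third derivatives no such simulation exists in any dimension, and in one variable function values raise the optimal order.

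*AMS Subject Classifications:* 65K05, 90C53, 65Y20

*Key words:* Conic model, quasi-Newton method, function values, order of convergence, unconstrained optimization.

Nahe einer Minimalstelle mit positiv definiter, Lipschitz- oder Hölder-stetiger Hesse-Matrix verbessern Funktionswerte die im ungünstigsten Fall erreichbare Konvergenzordnung deterministischer Verfahren nicht. Der Beweis simuliert Funktionswerte durch Gradienten. Bei Hölder-stetigen dritten Ableitungen ist eine entsprechende Simulation unmöglich.

## 1. Introduction

We study the problem

$$\text{minimize}\quad f(x),\qquad f:\mathbb R^n\to\mathbb R,\quad f\in C^2, \tag{1.1}$$

near a minimizer $x^*$ at which $f''$ is positive definite. The usual hypothesis of the local theory is

$$\|f''(x)-f''(y)\|\le K\|x-y\|. \tag{1.2}$$

A quasi-Newton method moves along $-B_k^{-1}g_k$, where $g_k=f'(x_k)$, and updates its matrix so that

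$$B_{k+1}s_k=y_k,\qquad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k.$$

The values $f(x_k)$ are normally available, but the update ignores them.

Many methods try to use them. Davidon [6] replaced the quadratic model by a conic one, and Sorensen [12] and Ariyawansa [1] analysed the resulting collinear scaling algorithms. Yuan [15], Zhang, Deng and Chen [17], and Wei, Li and Qi [13] kept the quadratic model and corrected $y_k$ by function values. Sheng [11] combined a conic model with the equation $B_{k+1}s_k=\alpha_ky_k$, where $\alpha_k$ is computed from function values and confined to an interval. The local result typically obtained is Q-superlinear convergence, which BFGS already has [4]. Sheng also reported that collinear scaling did not outperform BFGS in his tests, and he left the best choice of the interval open.

In other settings function values do help. For smooth functions of one variable, conic interpolation has order 2 [2], against 1.618 for the secant method. Chewi, Bubeck and Salim [5] proved an exponential gain for the global search for stationary points in one variable. For the local problem in $n$ variables, high orders can be reached from gradients alone [8], but we know of no exact comparison of the two kinds of information.

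This paper makes that comparison for all deterministic methods, with unlimited memory and arithmetic. One *evaluation* is the computation of $f$ and $f'$ at one point, and the trial points of a line search count as evaluations. The results are as follows.

1. Near $x^*$, and given bounds on the eigenvalues of $f''(x^*)$, each evaluation can be simulated by at most one gradient. The simulated run is an exact run on another function with the same minimizer and the same Hessian there. That function satisfies (1.2) with a larger constant, which is independent of the length of the run (Theorem 4.5). The true gradients may even contain errors of size $O(\|x-x^*\|^2)$.
2. Local convergence theorems with a uniform radius therefore pass to gradient-only methods, and the attainable orders per evaluation are the same with and without function values (Corollaries 4.6 and 4.7). On strongly convex functions satisfying (1.2), function values save a number of evaluations that is bounded independently of the accuracy (Corollary 4.8).
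3. Every unit-step BFGS run whose error halves at each step is also a run of the methods of [13, 15, 17] and of Algorithm 3.3 of [11], on a function of the same kind (Corollary 5.2).
4. The corresponding simulation is impossible in every dimension for functions with Hölder continuous third derivatives (Theorem 6.1).

The obvious way to invent function values is the trapezoidal rule, and it suffices when successive points approach $x^*$ rapidly. A general method, however, can locate the quadrature error by bisection, so that no function with a bounded constant $K$ explains the answers. Our idea is to collect nearby requests in groups and to answer each group from one quadratic. The gradient evaluation allowed for a request is spent on a new direction of that quadratic. After $n+1$ requests the quadratic is completely known, and the simulated function can be fixed for good outside a smaller ball.

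The closest idea we know is that of Kerger, Molinaro, Jiang and Basu [9]. They turn inexact values and subgradients of a convex function, on line, into exact ones of another convex function. Here the values are absent altogether, and the minimizer has to be preserved exactly. The gluing by cutoff functions goes back to Whitney [14], and orthogonalized secant directions were used by Gay and Schnabel [7].

Section 2 describes the interpolation and Section 3 the algorithm. Section 4 contains the main theorem and its consequences. Section 5 treats conic and modified secant methods, Section 6 treats smoother functions, and Section 7 lists what remains open.

We write $\|\cdot\|$ for the Euclidean norm and the induced norms, and $\rho(x)=\|x-x^*\|$. The letter $c$ denotes absolute positive constants. The *jet* of a function at a point is the pair formed by its value and gradient. We fix a radial function $\phi\in C^\infty(\mathbb R^n,[0,1])$ with $\phi(x)=1$ for $\|x\|\le\frac12$ and $\phi(x)=0$ for $\|x\|\ge1$, whose first three derivatives have norm at most $c$.

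## 2. Interpolation by Gradients Alone

Let $G(x)$ be the vector returned by a gradient evaluation at $x$. Let $\beta\ge1$ be a known number such that the eigenvalues of the Hessian at $x^*$ lie in $[1/\beta,\beta]$.

A *group* $\Gamma$ consists of the following data.

(1) An *anchor* $a$, with the vector $g=G(a)\ne0$, a number $v$, and the length

$$\ell_\Gamma=\|g\|/(2\beta).$$

(2) Orthonormal directions $w_1,\dots,w_j$, where $0\le j\le n$, and $j$ further points of $a+\operatorname{span}\{w_1,\dots,w_j\}$. These points and the anchor are the *members* of $\Gamma$. Members may coincide.

(3) The vectors

$$u_i=\frac{G(a+\ell_\Gamma w_i)-g}{\ell_\Gamma},\qquad h_i=u_i+\sum_{l<i}(w_i^Th_l-w_l^Tu_i)\,w_l\qquad(1\le i\le j). \tag{2.1}$$

The group is *complete* if $j=n$.

By (2.1), $w_l^Th_i=w_i^Th_l$ for all $i,l\le j$. So for each symmetric matrix $M$ there is a unique symmetric matrix $H_\Gamma[M]$ that maps $w_i$ to $h_i$ for $i\le j$ and has the same quadratic form as $M$ on $\{w_1,\dots,w_j\}^\perp$. Put

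$$q_{\Gamma,M}(x)=v+g^T(x-a)+\tfrac12(x-a)^TH_\Gamma[M](x-a). \tag{2.2}$$

The jet of $q_{\Gamma,M}$ at a member does not depend on $M$, and it does not change when the group is enlarged. We call it the *assigned jet* of that member. For a complete group, $q_{\Gamma,M}$ itself does not depend on $M$.

To join the groups, define

$$\sigma_\Gamma=\frac{4^{-n}\ell_\Gamma}{400\,n\beta^2},\qquad \psi_\Gamma(x)=1-\prod_{y\in\Gamma}\Bigl(1-\phi\Bigl(\frac{x-y}{\sigma_\Gamma}\Bigr)\Bigr),$$

where the product runs over the members. For a quadratic $q$ with Hessian $M$, let

$$E[q]=q+\sum_\Gamma\psi_\Gamma\,(q_{\Gamma,M}-q). \tag{2.3}$$

We shall see that the $\psi_\Gamma$ have disjoint supports. Then $E[q]$ has the assigned jet at every member of every group.

## 3. The Simulation Algorithm

The algorithm receives query points $x_0,x_1,\dots$ one at a time and answers each with a number and a vector. It keeps a list of groups, a reference anchor $b$, an open set $U$, and two explicitly known functions $\Sigma_m$ and $\Pi_m$. Here $m$ counts the complete groups. A point $x$ is *close* to $\Gamma$ if

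$$\operatorname{dist}(x,\Gamma)\le\ell_\Gamma/(20n).$$

**Algorithm 3.1**

(1) Given $\beta$. Start with no groups, $m=0$, $U=\mathbb R^n$, $\Sigma_0=0$, $\Pi_0=1$.

(2) Read the next query $x$. If $x\notin U$, return the jet of $\Sigma_m$ at $x$ and repeat (2). If $x\in U$ is close to some group, go to (4).

(3) Open a group. Evaluate $g=G(x)$. Put $v=0$ if this is the first query, and otherwise

$$v=v_b+\tfrac12(g+g_b)^T(x-b), \tag{3.1}$$

where $v_b$ and $g_b$ belong to the reference anchor $b$. If this is the first query or $\|g\|\le\frac12\|g_b\|$, make $x$ the reference anchor. If $g=0$, return $(v,0)$ and stop. Otherwise create a group $\Gamma$ with anchor $x$ and go to (5).

(4) Enlarge a group. Among the groups to which $x$ is close, let $\Gamma$ be a nearest one. Choose a unit vector $w_{j+1}\perp w_1,\dots,w_j$ with $x-a\in\operatorname{span}\{w_1,\dots,w_{j+1}\}$. Evaluate $G(a+\ell_\Gamma w_{j+1})$, compute $h_{j+1}$ from (2.1), and add $x$ to $\Gamma$.

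(5) Return the jet of $\Sigma_m+\Pi_m\,q_{\Gamma,0}$ at $x$. If $\Gamma$ is not complete, go to (2).

(6) Fix the exterior. Increase $m$ by one. Let $q_m$ be the quadratic (2.2) of $\Gamma$, let $\xi_m$ be its stationary point, and let $d_m=\|a-\xi_m\|$. Using the groups as they are now, put

$$F_m=E[q_m],\qquad \chi_m(x)=\phi\bigl(2(x-\xi_m)/d_m\bigr),$$

$$\Pi_m=\Pi_{m-1}\chi_m,\qquad \Sigma_m=\Sigma_{m-1}+(\Pi_{m-1}-\Pi_m)F_m,\qquad U=\{x:\|x-\xi_m\|<d_m/2\}.$$

Go to (2).

*Remark 3.1.* Ties and free choices are settled by any fixed rule. Step (4) adds a direction even when $x-a$ lies in the old span. This limits a group to $n+1$ members, whatever the queries are.

*Remark 3.2.* Under the assumption below, the algorithm stops only when a query equals $x^*$. We regard such a run as finished.

## 4. Local Convergence Analysis

A *modulus* is a nondecreasing function $\omega\ge0$ such that $\omega(t)\to0$ as $t\to0$ and $\omega(t)/t$ is nonincreasing. Thus $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$. The main examples are $Kt^\alpha$ with $0<\alpha\le1$.

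Let $\mathcal F(\beta,\omega)$ be the class of functions $f\in C^2(\mathbb R^n)$ with a distinguished point $x^*$ such that $f'(x^*)=0$, the eigenvalues of $f''(x^*)$ lie in $[1/\beta,\beta]$, and

$$\|f''(x)-f''(y)\|\le\omega(\|x-y\|)\qquad\text{for all }x,y.$$

**Basic Assumption.** The matrix $A$ is symmetric with eigenvalues in $[1/\beta,\beta]$. The modulus $\omega$ and the radius $R$ satisfy

$$\omega(R)\le10^{-4}n^{-1/2}\beta^{-3}. \tag{4.1}$$

Every evaluation at a point with $\rho(x)\le2R$ returns a vector with

$$\|G(x)-A(x-x^*)\|\le\rho(x)\,\omega(\rho(x)). \tag{4.2}$$

For $f\in\mathcal F(\beta,\omega)$ and small $R$, the assumption holds with $G=f'$ and $A=f''(x^*)$. It does not require $G$ to be a gradient or to be continuous away from $x^*$.

We consider finite or infinite sequences of queries that satisfy one of two conditions:

(Q1) $\rho(x_k)\le R$ for all $k$;

(Q2) $x_0=\dots=x_n$ and $\rho(x_0)\le R$, the later queries being arbitrary.

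In the proofs, $C$ denotes numbers of the form $c^n\beta^c$. For a group with anchor $a$ we put $r_\Gamma=\rho(a)$, and $r_i$ denotes this number for the $i$-th completed group.

**Lemma 4.1.** *Let the Basic Assumption hold, and let $\Gamma$ be a group with $r=r_\Gamma\le R$. Then*

$$r/(4\beta^2)\le\ell_\Gamma\le r,\qquad \|H_\Gamma[A]-A\|\le30\sqrt n\,\beta^2\omega(r). \tag{4.3}$$

*If $\Gamma$ is complete, its quadratic has a unique stationary point $\xi$, and $\rho(\xi)\le r/50$.*

*Proof:* By (4.1) and (4.2), $r/(2\beta)\le\|g\|\le2\beta r$. This gives the bounds on $\ell_\Gamma$. The points $a+\ell_\Gamma w_i$ lie within $2r$ of $x^*$, so

$$\|u_i-Aw_i\|\le\frac{2r\omega(2r)+r\omega(r)}{\ell_\Gamma}\le20\beta^2\omega(r).$$

Extend the directions to an orthonormal basis $w_1,\dots,w_n$. In this basis the entry $(l,i)$ of $H_\Gamma[A]-A$, with $l\ge i$, equals $w_l^T(u_i-Aw_i)$ if $i\le j$ and vanishes otherwise. The Frobenius norm is therefore at most $20\sqrt{2n}\,\beta^2\omega(r)$, which proves (4.3).

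For a complete group write $H=H_\Gamma[A]$. Then $\|H^{-1}\|\le2\beta$, and

$$\xi-x^*=H^{-1}\bigl[(H-A)(a-x^*)-(g-A(a-x^*))\bigr].$$

Hence $\rho(\xi)\le62\sqrt n\,\beta^3\omega(r)\,r\le r/50$. ∎

**Lemma 4.2.** *Let the Basic Assumption and (Q1) or (Q2) hold. Then Algorithm 3.1 is well defined, every anchor has $r_\Gamma\le R$, and the following statements hold.*

*(a) We have $\chi_i=1$ where $\rho\le0.225\,r_i$, and $\chi_i=0$ where $\rho\ge0.53\,r_i$. Moreover, $r_{i+1}\le0.6\,r_i$.*

*(b) The support of $\psi_\Gamma$ lies within $r_\Gamma/10$ of the anchor, and the supports belonging to different groups are disjoint.*

*Proof:* We proceed by induction on the number of queries. A group receives at most $n$ members after its anchor, each within $\ell_\Gamma/(20n)$ of an earlier one. So all members lie within $r_\Gamma/20$ of the anchor, and every point close to $\Gamma$ has $\rho\ge0.9\,r_\Gamma$.

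Lemma 4.1 gives $0.98\,r_i\le d_i\le1.02\,r_i$. This proves the statements about $\chi_i$. It also shows that $\rho<0.53\,r_m$ on $U$ when $m\ge1$. Consequently no point of $U$ is close to a complete group, and step (4) is always possible. The last member of the next completed group lies in $U$, so $0.95\,r_{m+1}\le0.53\,r_m$. This proves (a).

Under (Q1) all anchors have $r_\Gamma\le R$. Under (Q2) the first $n+1$ queries complete a group, and all later anchors lie in $U$, so the same bound holds.

The first part of (b) follows from $\sigma_\Gamma\le r_\Gamma/20$. For the second part we claim that two groups with $j$ and $j'$ directions satisfy

$$\operatorname{dist}(\Gamma,\Gamma')\ge2^{-j-j'}\,\frac{\min(\ell_\Gamma,\ell_{\Gamma'})}{20n}. \tag{4.4}$$

This holds when the later group is opened, because its anchor is not close to the earlier one. Suppose that $x$ is then added to $\Gamma$. If $x$ is not close to $\Gamma'$, its distance from $\Gamma'$ exceeds $\ell_{\Gamma'}/(20n)$. If it is close, the choice in step (4) gives $\operatorname{dist}(x,\Gamma')\ge\operatorname{dist}(x,\Gamma)$. The triangle inequality then shows that $\operatorname{dist}(x,\Gamma')$ is at least half the previous distance between the groups. This proves (4.4).

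If the two supports met, the ratio of $r_\Gamma$ and $r_{\Gamma'}$ would lie between $9/11$ and $11/9$. By (4.3), the larger of $\ell_\Gamma,\ell_{\Gamma'}$ would be at most $5\beta^2$ times the smaller. Then

$$\operatorname{dist}(\Gamma,\Gamma')\le\sigma_\Gamma+\sigma_{\Gamma'}\le4^{-n}\,\frac{\min(\ell_\Gamma,\ell_{\Gamma'})}{40n},$$

contrary to (4.4). ∎

Next we show that the invented values agree with the true quadratic model, up to one additive constant. Put

$$T(x)=\tfrac12(x-x^*)^TA(x-x^*),\qquad \Omega(t)=t^2\omega(t).$$

**Lemma 4.3.** *Under the hypotheses of Lemma 4.2 there is a number $\kappa$ such that every point $a$ treated in step (3), with its value $v_a$, satisfies*

$$|v_a-T(a)-\kappa|\le C\,\Omega(\rho(a)). \tag{4.5}$$

*Proof:* Let $\delta(a)=v_a-T(a)$. The trapezoidal rule is exact for $T$. If $v_a$ is computed from the reference $b$, then (3.1) and (4.2) give

$$|\delta(a)-\delta(b)|\le2\,\Omega\bigl(\max(\rho(a),\rho(b))\bigr). \tag{4.6}$$

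Let $b_1,b_2,\dots$ be the successive references. Their gradient norms at least halve, so (4.3) gives $\rho(b_l)\le4\beta^22^{i-l}\rho(b_i)$ for $l\ge i$. Since $\Omega(t/2)\le\Omega(t)/4$, we obtain

$$\sum_{l\ge i}|\delta(b_{l+1})-\delta(b_l)|\le\tfrac83\,\Omega(4\beta^2\rho(b_i))\le C\,\Omega(\rho(b_i)).$$

Let $\kappa$ be the limit of $\delta(b_l)$, or its last value if there are finitely many references. Then (4.5) holds for the references.

Any other anchor $a$ has $\|g_a\|>\frac12\|g_b\|$ for the reference $b$ current at the time. Hence $\rho(b)\le8\beta^2\rho(a)$, and (4.5) follows from (4.6). ∎

Write $T_\kappa=T+\kappa$. Let $F_\infty=E[T_\kappa]$, formed with all groups in their final state. The supports in (2.3) are disjoint and bounded by $\rho\le1.1R$, and each contains a ball of radius $r_\Gamma/C$. So the sum is locally finite away from $x^*$.

We call a function $u$ *small at* $x\ne x^*$ if

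$$\|u^{(l)}(x)\|\le C\rho(x)^{2-l}\omega(\rho(x)),\qquad l=0,1,2,3.$$

By Leibniz's rule, smallness is preserved under multiplication by a function $\psi$ with

$$\|\psi^{(l)}(x)\|\le C\rho(x)^{-l},\qquad l=0,1,2,3. \tag{4.7}$$

Every $\psi_\Gamma$ satisfies (4.7) at all $x\neq x^*$, because $\sigma_\Gamma\ge r_\Gamma/C$ and $\rho\le1.1\,r_\Gamma$ on its support. Every $\chi_i$ does so by Lemma 4.2(a) and $d_i\ge0.98\,r_i$.

**Lemma 4.4.** *Under the hypotheses of Lemma 4.2, $F_\infty-T_\kappa$ is small at every $x\ne x^*$, and $F_i-T_\kappa$ is small wherever $\rho\ge r_i/5$.*

*Proof:* Consider a group in any of its states, and let $r=r_\Gamma$. At the anchor, the value, gradient and Hessian of the quadratic $q_{\Gamma,A}-T_\kappa$ are bounded by $Cr^2\omega(r)$, $r\omega(r)$ and $C\omega(r)$. This follows from (4.5), (4.2) and (4.3).

If $\rho(x)\ge r/5$, then $\|x-a\|\le6\rho(x)$ and $\omega(r)\le5\omega(\rho(x))$. So $q_{\Gamma,A}-T_\kappa$ is small at $x$. By Lemma 4.2(b), this proves the statement about $F_\infty$. It also shows that $q_i-T_\kappa$ is small wherever $\rho\ge r_i/5$.

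Let $M_i$ be the Hessian of $q_i$. Then

$$\|H_\Gamma[M_i]-H_\Gamma[A]\|\le\|M_i-A\|\le C\omega(r_i).$$

Hence $q_{\Gamma,M_i}-q_{\Gamma,A}$ is small at the points of $\operatorname{supp}\psi_\Gamma$ with $\rho\ge r_i/5$. Near such a point,

$$F_i-T_\kappa=(1-\psi_\Gamma)(q_i-T_\kappa)+\psi_\Gamma(q_{\Gamma,M_i}-T_\kappa),$$

and both terms are small. Outside the supports, $F_i=q_i$. ∎

We can now prove the main result.

**Theorem 4.5.** *There is a number $C_*=c^n\beta^c\ge1$ with the following property. Let the Basic Assumption hold, and let the queries satisfy (Q1) or (Q2). Then Algorithm 3.1 evaluates $G$ at most once per query, always within $2R$ of $x^*$. Moreover, there is a function $\tilde f\in\mathcal F(\beta,C_*\omega)$ with*

$$\tilde f'(x^*)=0,\qquad \tilde f''(x^*)=A,\qquad \|\tilde f''(x)-A\|\le C_*\omega(R)\quad\text{for all }x,$$

*such that the answer to every query $x_k$ is exactly $(\tilde f(x_k),\tilde f'(x_k))$.*

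*Proof:* The statement about the evaluations follows from steps (3) and (4) and Lemmas 4.1 and 4.2. The algorithm does not use $\omega$. We may therefore replace $\omega(t)$ by the modulus $\min(\omega(t),\omega(2R))$, which is bounded by $2\omega(R)$.

Let $\Pi_\infty$ be the product of all the $\chi_i$, the empty product being 1. Define $\tilde f(x^*)=\kappa$ and, away from $x^*$,

$$\tilde f=\sum_{i\ge1}(\Pi_{i-1}-\Pi_i)F_i+\Pi_\infty F_\infty. \tag{4.8}$$

The weights in (4.8) sum to one.

*Smoothness.* Fix $x\ne x^*$. By Lemma 4.2(a), $\chi_i$ is constant near $x$ unless $r_i/5<\rho(x)<0.6\,r_i$, and at most three indices satisfy this. So all the weights satisfy (4.7). The weight $\Pi_{i-1}(1-\chi_i)$ vanishes near $x$ unless $\rho(x)>r_i/5$ and either $i=1$ or $\rho(x)<0.6\,r_{i-1}$. At most four indices satisfy this. By Lemma 4.4, $u=\tilde f-T_\kappa$ is smooth and small at every $x\ne x^*$.

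It follows that $u\in C^2(\mathbb R^n)$, $u'(x^*)=0$, $u''(x^*)=0$, and $\|u''(x)\|\le C\omega(\rho(x))\le2C\omega(R)$.

Now let $\rho(x)\ge\rho(y)$ and $t=\|x-y\|>0$. If $t\ge\rho(x)/2$, then

$$\|u''(x)-u''(y)\|\le2C\omega(2t)\le4C\omega(t).$$

Otherwise $\rho>t$ on the segment from $x$ to $y$. There $\|u'''\|\le C\omega(\rho)/\rho\le C\omega(t)/t$, so $\|u''(x)-u''(y)\|\le C\omega(t)$. Thus $\tilde f\in\mathcal F(\beta,C_*\omega)$.

*Consistency.* Let a query $x\ne x^*$ arrive when $m$ groups are complete. By (4.8),

$$\tilde f=\Sigma_m+\Pi_mV,$$

where, near $x$, $V$ is a finite combination of the $F_i$ with $i>m$ and of $F_\infty$. The weights of this combination are smooth and sum to one.

If $x\notin U$, the jet of $\chi_m$ at $x$ vanishes. Then $\tilde f$ has the jet of $\Sigma_m$, which is the answer in step (2).

If $x\in U$, then $x$ becomes a member of a group $\Gamma$. Every $F_i$ with $i>m$ is formed afterwards. By Lemma 4.2(b), each of these functions has the assigned jet at $x$, and so has $F_\infty$. The same is then true of $V$. Hence $\tilde f$ has the jet of $\Sigma_m+\Pi_mq_{\Gamma,0}$ at $x$, which is the answer in step (5).

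Finally, a query at $x^*$ lies in $U$ and is close to no group. It is treated in step (3) with $g=0$, and $v=\kappa$ by (4.5). ∎

A *method* $\mathcal M$ is a deterministic rule that starts from $\beta$, a point $x_0$ and possibly a matrix $B_0$. After $k$ evaluations it chooses the next evaluation point $x_k$ and reports an approximation $z_k$, which may be $x_k$ itself. Let $\mathcal M^G$ be the method obtained by passing the requests of $\mathcal M$ to Algorithm 3.1. It uses no function values and no more evaluations than $\mathcal M$.

**Corollary 4.6.** *Let the Basic Assumption hold, and fix the starting data of $\mathcal M$. Let $P$ be any property of the sequences $\{x_k\}$ and $\{z_k\}$. Suppose that on every function in $\mathcal F(\beta,C_*\omega)$ with minimizer $x^*$ and Hessian $A$ there, the run of $\mathcal M$ satisfies (Q1) and has property $P$. Then the sequences generated in $\mathcal M^G$ have property $P$, unless $x^*$ is found exactly.*

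*Proof:* Suppose that $x_0,\dots,x_k$ lie within $R$ of $x^*$. Theorem 4.5, applied to these queries, gives a function on which $\mathcal M$ would have received the same answers. So $x_{k+1}$ is a point of a run of $\mathcal M$ on that function, and $\rho(x_{k+1})\le R$. By induction, (Q1) holds for the whole sequence. Applying Theorem 4.5 once more shows that the whole sequence is a run of $\mathcal M$ on a single function of the class. ∎

Property $P$ may be Q-superlinear convergence, a Q-order, an R-order, $n$-step quadratic convergence or an explicit error bound.

The *R-order* of a sequence $z_k\to x^*$ is $\liminf|\log\rho(z_k)|^{1/k}$, and it is infinite in the case of finite termination. Fix $0<\alpha\le1$. We say that a method *attains order $p$* if for all $\beta,K,R$ there is $\delta>0$ with the following property. For every $f\in\mathcal F(\beta,Kt^\alpha)$, and all starting data with $\rho(x_0)\le\delta$ and $\|B_0-f''(x^*)\|\le\delta$, the evaluation points stay within $R$ of $x^*$ and $\{z_k\}$ has R-order at least $p$.

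**Corollary 4.7.** *For every $n\geq1$ and $0<\alpha\le1$, the same orders are attainable from each of the following kinds of information:*

*(a) exact function values and gradients;*

*(b) exact gradients only;*

*(c) vectors that differ from the gradient by arbitrary errors of norm at most $K\rho(x)^{1+\alpha}$.*

*Proof:* A method for (c) is a method for (b), and a method for (b) is a method for (a). Conversely, let $\mathcal M$ attain order $p$ with (a). Information (c) satisfies (4.2) with $\omega(t)=2Kt^\alpha$. Decrease $R$ until (4.1) holds, and take the $\delta$ that $\mathcal M$ has for $\beta$, $2C_*K$ and $R/2$. Corollary 4.6 and Theorem 4.5, with radius $R/2$, show that $\mathcal M^G$ attains order $p$ with (c). ∎

The next consequence needs no good starting point. For $L\ge2\mu>0$ and $K,D>0$, consider the functions with $\mu I\preceq f''\preceq LI$, (1.2) and $\|x^*\|\le D$. Let $N_{f,g}(\varepsilon)$ and $N_g(\varepsilon)$ be the least numbers of evaluations that guarantee $\rho(z)\le\varepsilon$ on this class, with and without function values. The methods are deterministic and know the parameters.

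**Corollary 4.8.** *For every $\varepsilon>0$,*

$$N_{f,g}(\varepsilon)\le N_g(\varepsilon)\le N_{f,g}(\varepsilon)+c\,\frac L\mu\Bigl(n+\log\frac L\mu+\log\Bigl(1+\frac{KD}\mu\Bigr)\Bigr).$$

*Proof:* The first inequality is trivial. For the second, scale so that $\mu=D=1$. Let $C_*$ be the constant for $\beta=2$, and put

$$\tau=\frac1{2C_*},\qquad \eta=\frac{c_1^{-n}}{\sqrt L\,(1+K)},$$

where $c_1$ is a large absolute constant.

Gradient descent with step $1/L$ finds a point $\bar x$ with $\rho(\bar x)\le\eta$ in $\lceil L\log(1/\eta)\rceil$ evaluations. Symmetrized forward differences with step $\eta$ cost $n+1$ more. They give a matrix $B$ with $\|B-f''(x^*)\|\le2\sqrt nK\eta\le\frac1{10}$. Define

$$\hat f(u)=\frac3{2\tau^2}\,f(\bar x+\tau B^{-1/2}u).$$

Its minimizer $u^*$ has norm at most $R=2\sqrt L\,\eta/\tau$. Its Hessian at $u^*$ has eigenvalues in $[\frac43,\frac53]$, and $\hat f''$ has Lipschitz constant $2\tau K$. For large $c_1$, the gradient $\hat f'$ satisfies the Basic Assumption with $\beta=2$ and $\omega(t)=2\tau Kt$. We also have $R\le1$ and $C_*\omega(R)=KR\le\frac13$.

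Give Algorithm 3.1 the query $u=0$ a total of $n+1$ times, and then give it the requests of an optimal method that uses function values. Condition (Q2) holds. The function $\tilde f$ of Theorem 4.5 has minimizer $u^*$, Hessians with eigenvalues in $[1,2]$, and Lipschitz constant $K$. It therefore belongs to the class, and the output is within $\varepsilon$ of $u^*$. Returning to the variable $x$ multiplies the error by at most $\tau\|B^{-1/2}\|\le1$. ∎

## 5. Conic and Modified Secant Methods

If the points approach $x^*$ fast enough, every query opens a new group and becomes the reference. Algorithm 3.1 then returns the true gradient and the trapezoidal value. In this situation the dependence on $n$ can be removed. Put

$$\vartheta_k=2\bigl(f(x_k)-f(x_{k+1})\bigr)+(g_k+g_{k+1})^Ts_k. \tag{5.1}$$

**Theorem 5.1.** *Let $f\in\mathcal F(\beta,Kt)$, and let $e_k=\rho(x_k)$ satisfy $0<e_{k+1}\le e_k/2$. There is a function $\tilde f\in\mathcal F(\beta,cKt)$ with the same minimizer, the same Hessian there, and the same gradients at all $x_k$, for which all the numbers (5.1) vanish.*

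*Proof:* The error bound for the trapezoidal rule gives $|\vartheta_k|\le K\|s_k\|^3/6\le Ke_k^3$. Put $\tilde f=f+u$, where

$$u(x)=\frac12\sum_k\vartheta_k\,\phi\Bigl(\frac{x-x^*}{e_k}\Bigr).$$

The $k$-th cutoff equals 0 at $x_0,\dots,x_k$ and 1 at all later points, and its gradient vanishes at all of them. So $u'(x_k)=0$ and $u(x_{k+1})-u(x_k)=\vartheta_k/2$. This makes (5.1) vanish for $\tilde f$.

The derivatives of the $k$-th term vanish outside the shell $e_k/2<\rho<e_k$, and these shells are disjoint. Hence $\|u^{(l)}\|\le cK\rho^{3-l}$ for $l=1,2,3$ away from $x^*$. It follows that $u'(x^*)=0$, $u''(x^*)=0$, and $u''$ has Lipschitz constant $cK$. ∎

Call a method a *value correction of BFGS* if, with unit steps, it makes the BFGS step and update as long as all $\vartheta_k$ are zero. The methods of [13] and [17] add a multiple of $\vartheta_k$ times a vector to $y_k$. The method of [15] and Algorithm 3.3 of [11] multiply $y_k$ by

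$$\alpha_k=1+\vartheta_k/s_k^Ty_k.$$

All four are value corrections of BFGS. For Algorithm 3.3 this holds for every choice of safeguarding intervals containing 1, including adaptive choices.

**Corollary 5.2.** *Let $f\in\mathcal F(\beta,Kt)$, and let a unit-step BFGS run on $f$ satisfy $0<e_{k+1}\le e_k/2$. There is one function in $\mathcal F(\beta,cKt)$, with the same minimizer and the same Hessian there, on which every value correction of BFGS generates the same points and matrices from the same starting data.*

*Proof:* Take $\tilde f$ from Theorem 5.1 and use induction on $k$. ∎

By [4], the halving condition holds for all sufficiently good starting data, apart from finite termination. So a local convergence theorem with a uniform radius, proved for any of these methods under (1.2), also holds for BFGS with $K$ replaced by $cK$. In particular, no choice of the interval in Algorithm 3.3 of [11] improves the worst-case local order of BFGS. Algorithms 3.1 and 3.2 of [11] also modify the step length. They fall under Corollary 4.6.

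Interpolating a prescribed orbit by a suitable function is a known device for proving slow convergence. A recent example for BFGS is [10].

## 6. Smoother Functions

We now show that (1.2) marks the limit of the simulation. Fix $0<\theta\le1$. Let $\mathcal G(K)$ be the class of $f\in C^3(\mathbb R^n)$ with a point $x^*$ at which $f'$ vanishes and $f''$ has eigenvalues in $[\frac12,2]$, and with

$$\|f'''(x)\|\le K,\qquad \|f'''(x)-f'''(y)\|\le K\|x-y\|^\theta.$$

Let $p_0$ and $p_1$ be the positive roots of

$$p_0^3=p_0^2+p_0+\theta,\qquad p_1^2=p_1+1+\theta.$$

Since $p_1^3=p_1^2+p_1+\theta p_1$, we have $p_0<p_1\le2$. For $\theta=1$ the values are $1.839\ldots$ and 2.

**Theorem 6.1.** *(a) For $n=1$ there is a method using function values whose errors decrease monotonically, with R-order at least $p_1$, for all $f\in\mathcal G(K)$ and $\rho(x_0)\le\delta(K)$.*

*(b) For $n=1$, every deterministic method using only $f'$, and every $x_0\in(0,\frac12]$, there is $f\in\mathcal G(1)$ with $\rho(x_0)\le2x_0$ on which the R-order is at most $p_0$.*

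*(c) Let $n\ge1$ and $K,R>0$. No deterministic procedure using at most one exact gradient per query has the following property: for every $f\in\mathcal G(1)$ and all queries within $R$ of $x^*$, its answers are the jets of a function in $\mathcal G(K)$ with the same minimizer.*

Part (a) uses the cubic curvature estimate of [16, 17]. Part (b) adapts the perturbation argument of Brent, Winograd and Wolfe [3] to finite smoothness.

*Proof:* (a) Put $x_1=x_0-g_0/3$. For $k\ge1$, with $s=x_k-x_{k-1}$, put

$$x_{k+1}=x_k-\frac{g_k}{b_k},\qquad b_k=\frac{6(f(x_{k-1})-f(x_k))+(4g_k+2g_{k-1})s}{s^2}.$$

For a cubic polynomial $b_k=f''(x_k)$. Taylor's formula therefore gives $|b_k-f''(x_k)|\le cK|s|^{1+\theta}$.

For small $e_0$ we have $e_1\le0.9e_0$. Inductively the errors decrease and

$$e_{k+1}\le\Lambda e_k\max(e_k,e_{k-1}^{1+\theta}),$$

with $\Lambda=\Lambda(K)\ge1$. The numbers $E_k=-\log(\Lambda e_k)$ are positive and satisfy

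$$E_{k+1}\ge\min\bigl(2E_k,\ E_k+(1+\theta)E_{k-1}\bigr).$$

Since $p_1\le2$, induction shows that $E_k$ is at least a positive multiple of $p_1^k$.

(b) Let $t_1,t_2,\dots$ be the evaluation points, and let $z_k$ be the approximation reported when $t_k$ is chosen. Put $t_{-2}=t_{-1}=t_0=x_0$. We construct $f'$ as the limit of functions $\gamma_k$ with zeros $\zeta_k$, beginning with $\gamma_0(t)=t$.

At step $k$, let $d_1\le d_2\le d_3$ be the three smallest distances from $\zeta_{k-1}$ to $t_{-2},\dots,t_{k-1}$, counted with multiplicity. Let the first two be attained at $y_1$ and $y_2$. Put

$$\Delta_k=d_1d_2d_3^\theta,\qquad h_k(t)=(t-y_1)(t-y_2)\,d_3^\theta\,\phi\Bigl(\frac{t-\zeta_{k-1}}{d_3}\Bigr).$$

The function $h_k$ vanishes at all the earlier points, and $|h_k(\zeta_{k-1})|=\Delta_k$. Moreover $|h_k^{(l)}|\le c\,d_3^{2+\theta-l}$ for $l\le3$. As long as $0<d_3\le1$, its $C^{2,\theta}$ norm is at most $c$.

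Let $\eta$ be a small absolute constant, and consider the three functions $\gamma_{k-1}+\nu\eta^kh_k$ with $\nu=-1,0,1$. Their derivatives lie in $[\frac34,\frac54]$. Their zeros are therefore at least $\frac45\eta^k\Delta_k$ apart and within $\frac43\eta^k\Delta_k$ of $\zeta_{k-1}$. One of the zeros has distance at least $\frac25\eta^k\Delta_k$ from both $t_k$ and $z_k$. Take the corresponding function as $\gamma_k$, and answer $\gamma_k(t_k)$.

Since $\Delta_k\le d_1$, step $k$ changes the distance from the zero to each earlier point by a factor between $1-\frac43\eta^k$ and $1+\frac43\eta^k$. For small $\eta$, all products of these factors lie in $[\frac12,2]$. In particular $d_1>0$ and $d_3\le2x_0\le1$ at every step. The $\gamma_k$ converge to the derivative of a function $f\in\mathcal G(1)$ that is consistent with all answers. Its minimizer is $x^*=\lim\zeta_k$, and $\rho(x_0)\le2x_0$.

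Let $\bar\Delta_k$ be formed like $\Delta_k$, but with distances from $x^*$. It is nonincreasing in $k$ and within a factor 8 of $\Delta_k$. Hence, for small $\eta$,

$$|x^*-\zeta_k|\le\tfrac43\sum_{l>k}\eta^l\Delta_l\le\tfrac15\eta^k\Delta_k,$$

and so

$$\min(\rho(t_k),\rho(z_k))\ge\eta^k\bar\Delta_k/40. \tag{6.1}$$

Fix $p>p_0$, and suppose that $-\log\rho(t_l)\le\Lambda p^l$ for $-2\le l<k$. Then

$$-\log\bar\Delta_k\le\Lambda(p^{k-1}+p^{k-2}+\theta p^{k-3}).$$

Because $p^3>p^2+p+\theta$, (6.1) yields the bound $\Lambda p^k$ for both $-\log\rho(t_k)$ and $-\log\rho(z_k)$, provided that $\Lambda$ was chosen large enough. So the R-order is at most $p_0$.

(c) Suppose that such a procedure exists. Apply it to the functions

$$f(x)=f_1(x^{(1)})+\tfrac12\sum_{i\ge2}(x^{(i)})^2,$$

where $f_1$ belongs to the univariate class $\mathcal G(1)$. Each gradient evaluation of $f$ requires one evaluation of $f_1'$. Let the queries be those of the method in (a), run on the first coordinate axis.

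A function in $\mathcal G(K)$ with the same minimizer as $f$ restricts on this axis to a univariate function in $\mathcal G(K)$ with the same minimizer as $f_1$. The induction in the proof of Corollary 4.6 now applies. It gives a method that uses only $f_1'$ and has R-order at least $p_1$ whenever $\rho(x_0)\le\min(R,\delta(K))$. This contradicts (b). ∎

## 7. Final Remarks

Under the standard hypothesis (1.2), a better worst-case local order for a deterministic method cannot be due to function values. By Corollary 4.7, it cannot be due to gradient accuracy beyond $O(\|x-x^*\|^2)$ either. A proof that conic interpolation is superior must rest on something else, such as higher smoothness, a singular Hessian, the global phase, or the cost in arithmetic and storage. The gains reported in [11] on particular test problems, some of them singular, are consistent with this.

Several questions remain open here. We have shown that the optimal orders with and without function values are equal, but we have not computed their common value. For $n\ge2$ and Hölder continuous third derivatives, Theorem 6.1 excludes the simulation but does not decide whether the two optimal orders differ. Probabilistic guarantees for randomized methods are not covered, because $\tilde f$ depends on the queries. Finally, the constant $C_*$ grows exponentially with $n$, through the separation bound (4.4). We do not know whether a polynomial bound is possible with one gradient per query.
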